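\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{Finding One Defective Item with Pools of Fixed Size:\\
a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that exactly one of $n$ items is defective and that it must be found
by sequential group tests, each on exactly $k$ items, where $0<k<n$. Let
$M^{[k]}(1,n)$ be the least number of tests that suffices in the worst case.
Cariolaro, Shen and Zhang proved a lower bound on this number and stated a
sufficient condition for equality. We give a short argument that determines
$M^{[k]}(1,n)$ for all $0<k<n$. It proves their bound, and proves their
equality under their condition whenever $n>2^{\lceil\log_2k\rceil}$. In the
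other cases covered by their condition the equality is false, and exactly one
more test is needed. We also show that the corrected condition is necessary
for equality.
\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman's scheme for screening blood samples
\cite{Do}. In its combinatorial form (see \cite{DH}), a population of $n$ items
is known to contain exactly $d$ defective ones, the others being pure. A test
on a subset, or pool, is positive if the pool contains a defective item and
negative if it does not. A sequential algorithm chooses each pool in the light
of the earlier outcomes. Following Cariolaro, Shen and Zhang \cite{CSZ}, we
write $M^{[k]}(d,n)$ for the least worst-case number of tests with which such
an algorithm identifies the defective items when every pool has exactly $k$
items.

This paper concerns $d=1$. Throughout, $0<k<n$, and we put
$\ell=\lceil\log_2k\rceil$ and
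\[
f(n,k)=q+\lceil\log_2(n-qk)\rceil,
\qquad\text{where } q=\lceil n/k\rceil-2 .
\]
The main theorem of \cite{CSZ}, Theorem 3.1 there, asserts that
$M^{[k]}(1,n)\ge f(n,k)$, with equality if
\begin{equation}\label{hyp}
n\ge\max\{2k-2^{\ell-1},\;k+2^{\ell-2}\}.
\end{equation}
The second assertion is not true as stated. The values $n=4$, $k=3$ satisfy
\eqref{hyp}, and $f(4,3)=2$. But a test on three of four items only tells us
whether the fourth is defective, so three tests are needed. We shall prove the
lower bound in full, prove the equality in every case in which it is true, and
find the correct value in all other cases.

The closest earlier result is due to Katona \cite{K73}: if $k<n/2$ and pools of
\emph{at most} $k$ items are allowed, the optimal number of tests is $f(n,k)$
(see also \cite{Ai} and \cite[Theorem 16]{BGPV}). For non-sequential search,
Katona \cite{K66} also showed that, in this range, requiring exactly $k$ items
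costs nothing (see \cite[Section 4.1]{BGPV}). We use none of these results, but
our lower bound argument and our plan of testing disjoint pools and then
halving are the classical ones, and both appear in \cite{CSZ}.

The simplification lies in the upper bound. The proof in \cite{CSZ} follows a
chain of subsets whose sizes are powers of two, checks stage by stage that
there are enough pure items to fill the pool, and distinguishes whether or not
one of the disjoint pools was positive. We first apply the standard device of
replacing pools by their complements, so that $k\le n/2$. A single inequality
then shows that every halving step is possible. This gives an exact formula
with no hypothesis, and \eqref{hyp} is needed only to evaluate it.

\section{Preliminary results}

Call an item a \emph{suspect} if its being the defective one is consistent with
all outcomes so far. A positive test retains the suspects inside the pool, a
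negative test retains those outside it, and the search is over exactly when one
suspect is left. We write $\bar X$ for the complement of $X$ in the population.

\begin{prop}\label{sym}
$M^{[k]}(1,n)=M^{[n-k]}(1,n)$.
\end{prop}

\begin{proof}
With one defective item, the pools $X$ and $\bar X$ have opposite outcomes, so
either may be tested in place of the other.
\end{proof}

\begin{prop}\label{low}
$M^{[k]}(1,n)\ge j+\lceil\log_2(n-jk)\rceil$ for every integer $j$ with
$0\le j<n/k$.
\end{prop}

\begin{proof}
A negative test removes at most $k$ suspects. So the first $j$ outcomes can all
be negative: before each of them there are more than $k$ suspects, and the
search is not over. At least $n-jk$ suspects then remain, and every later test
has an outcome that retains at least half of the suspects.
\end{proof}

\section{The case $d=1$}

We begin with the exact value.

\begin{thm}\label{exact}
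$M^{[k]}(1,n)=f(n,\min\{k,n-k\})$ for all $0<k<n$.
\end{thm}

\begin{proof}
By Proposition \ref{sym} we may assume $k\le n-k$. Let $q=\lceil n/k\rceil-2$
and $r=n-qk$, so that $k<r\le2k$. Proposition \ref{low} with $j=q$ gives the
lower bound.

For the upper bound, test $q$ disjoint pools. Whatever the outcomes, at most
$r\le 2k$ suspects remain. Split them as evenly as possible into two sets $A$
and $B$. Each has at most $k$ items, so
\[
|A|\le k\le n-k\le|\bar B| .
\]
Hence there is a pool $X$ of size $k$ with $A\subseteq X\subseteq\bar B$, and
testing it leaves $A$ or $B$ as the set of suspects. Repeating this halving
step ends the search within $\lceil\log_2r\rceil$ further tests.
\end{proof}

We now deduce the theorem of \cite{CSZ}, in its corrected form.

\begin{thm}\label{main}
$M^{[k]}(1,n)\ge f(n,k)$ for all $0<k<n$. If \eqref{hyp} holds, then
\[
M^{[k]}(1,n)=
\begin{cases}
f(n,k)   & \text{if } n>2^{\ell},\\
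f(n,k)+1 & \text{if } n\le2^{\ell}.
\end{cases}
\]
\end{thm}

\begin{proof}
The inequality is Proposition \ref{low} with $j=\lceil n/k\rceil-2$. If
$n\ge2k$, then $n>2^\ell$ and Theorem \ref{exact} gives equality.

Let $n<2k$ and put $h=n-k$, so that $2h<n$. By Propositions \ref{sym} and
\ref{low}, $M^{[k]}(1,n)$ is at least each of
\begin{equation}\label{ab}
a=1+\lceil\log_2(n-h)\rceil=\ell+1,\qquad b=2+\lceil\log_2(n-2h)\rceil .
\end{equation}
Condition \eqref{hyp} says precisely that
\[
n-2h\le2^{\ell-1}\le2h .
\]
Thus $b\le a$, and $\lceil n/h\rceil$ is $3$ or $4$. By Theorem \ref{exact},
$M^{[k]}(1,n)=f(n,h)$ is $a$ or $b$, and so it is $a=\ell+1$. On the other
hand, $k<n<2k$ gives $f(n,k)=\lceil\log_2n\rceil$, which is $\ell+1$ if
$n>2^\ell$ and $\ell$ otherwise.
\end{proof}

The second case occurs infinitely often, for instance when $k=3\cdot2^s$ and
$n=4\cdot2^s$ with $s\ge0$. It escapes the proof in \cite{CSZ} at the last
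step, where halving is applied to the items not yet tested. If $n<2k$, no item
is known to be pure at that point, so the first test may leave $k$ suspects.
This is too many when $\lceil\log_2k\rceil=\lceil\log_2n\rceil$.

Finally, the corrected condition cannot be weakened.

\begin{cor}\label{iff}
For $0<k<n$, we have $M^{[k]}(1,n)=f(n,k)$ if and only if
\begin{equation}\label{sharp}
n\ge\max\{2k-2^{\ell-1},\;2^{\ell}+1\}.
\end{equation}
\end{cor}

\begin{proof}
The mean of $2k-2^{\ell-1}$ and $2^\ell$ is $k+2^{\ell-2}$. Hence
\eqref{sharp} implies \eqref{hyp}, and Theorem \ref{main} gives equality.

Conversely, assume equality. If $n\ge2k$, then \eqref{sharp} is automatic. If
$n<2k$, the lower bounds \eqref{ab}, which do not depend on \eqref{hyp}, give
$\max\{a,b\}\le\lceil\log_2n\rceil\le\ell+1$. The bound on $a$ yields
$n>2^\ell$, and the bound on $b$ yields $2k-n\le2^{\ell-1}$.
\end{proof}

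Condition \eqref{sharp} holds whenever $n\ge2k-1$, since $2^{\ell-1}$ is an
integer between $1$ and $k-1$ for $k\ge2$, and $n\ge2$ for $k=1$. So
Corollary 3.2 of \cite{CSZ}, which asserts equality in that range, is
unaffected by the correction.

\end{document}
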